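# Exact Conditions for Existence and Uniqueness of Solution for Linear Complementarity Problems in Contact Mechanics and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**: The matrices of contact problems are usually singular, yet the associated linear complementarity problem (LCP) often has only one solution. Xu et al. proved this for a block triangular family arising in beam contact. This paper determines all real matrices that behave in the same way. The main theorem gives the complete list of minimal obstructions to uniqueness. The solution is unique throughout the interior of the solvable set exactly when no principal pivot transform contains, as a principal submatrix, a negative cycle, a cycle of length at least two with one positive entry, or a singular positive $2\times2$ matrix. From this we derive a necessary and sufficient condition for every strictly feasible problem to have exactly one solution, a normal form for row sufficient matrices, and a full classification for symmetric matrices. Uniqueness can be tested in $O(n^3)$ operations for symmetric matrices, but the test is coNP-complete for nonsymmetric positive semi-definite ones.

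## 1. INTRODUCTION

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge0,\tag{1.1}$$
$$w=q+Mz\ge0,\tag{1.2}$$
$$z^Tw=0.\tag{1.3}$$

**Remark 1.** Inequalities are read entry by entry, and $x\circ y$ is the entrywise product. The unit vectors are $e_i$, and $\mathbf 1$ is their sum. The principal submatrix on an index set $\alpha$ is $M_{\alpha\alpha}$, and the empty determinant equals $1$. Renumbering acts on rows and columns simultaneously. A positive semi-definite matrix need not be symmetric.

The LCP models unilateral contact, quadratic programs and many equilibrium problems. It has exactly one solution for every $q$ precisely when all principal minors of $M$ are positive [2]. Contact matrices rarely meet this condition, because opposing constraints are linearly dependent. Xu et al. [1] nevertheless proved existence and uniqueness for a family of singular matrices and an open cone of vectors $q$.

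Their hypotheses are sufficient but far from necessary. The contribution of this paper is to replace them by necessary and sufficient conditions that apply to every real square matrix. The central result is Theorem 3. Theorems 4–6 make it progressively more explicit, and Theorem 7 shows where efficient testing stops.

Section 2 states the problem and reviews earlier work. Section 3 contains the proofs, and Section 4 concludes.

## 2. PROBLEM STATEMENT IN BEAM CONTACT AND BEYOND

A beam whose stabilizers may touch either wall of a borehole leads to the data

$$M=\begin{bmatrix}K&-K\\-K&K\end{bmatrix},\qquad q=\begin{bmatrix}q_l\\q_u\end{bmatrix},\qquad q_l+q_u>0.\tag{2.1}$$

Here $z$ lists the contact forces, $w$ the gaps, and $q_l+q_u$ the total clearances. After renumbering, the main theorem of Xu et al. [1, Theorem 8] says that (2.1) has exactly one solution when $K$ is block triangular with symmetric positive definite diagonal blocks.

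Call $q$ *strictly feasible* if $q+Mz>0$ for some $z\ge0$. In (2.1), this is the same as having positive clearances. Let $\mathcal S(M)$ be the set of $q$ for which a solution exists. Two questions arise.

1. For which $M$ does every strictly feasible $q$ give exactly one solution?
2. More generally, for which $M$ is the solution unique at every interior point of $\mathcal S(M)$?

Part of the first question is classical. Problem (2.1) is a variational inequality over a box, so it is enough for $K$ to have positive principal minors [4]. Robinson [5] treats a fixed polyhedron in place of the box. Tests for the solvability of all feasible problems appear in [6,7].

The second question defines the class $\mathbf U$ of Cottle and Stone [3], which is the closest earlier work. Their characterization of $\mathbf U$ is geometric, in terms of how complementary cones meet. They also showed that matrices answering the first question have nonnegative principal minors, and they found examples with a single zero principal minor, studied further in [8]. Recently Miri and Effati [9] proved Stone's conjecture, which obtains nonnegative minors from a weaker uniqueness assumption. Nonnegative minors do not imply uniqueness, as the $2\times2$ matrix of ones shows.

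To our knowledge, neither the minimal matrices outside $\mathbf U$ nor the symmetric or positive semi-definite members of $\mathbf U$ have been determined before. The next section does both.

## 3. PROOF OF EXISTENCE AND UNIQUENESS

### *3.1 Supporting definitions and theorems.*

*Definition 1.* Let $\mathcal F(M)$ be the cone generated by the columns of $[I,-M]$. It consists of the $q$ for which (1.1) and (1.2) can be satisfied, and its interior consists of the strictly feasible $q$. We write $M\in\mathbf Q_0$ if $\mathcal S(M)=\mathcal F(M)$.

The *complementary cone* $C(\alpha)$ has the generators $-Me_i$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$. It is *full* if $\det M_{\alpha\alpha}\ne0$.

The set $\mathcal S(M)$ is the union of the complementary cones, so it is closed. Hence the first question asks for the class $\mathbf U\cap\mathbf Q_0$. Every interior point of $\mathcal S(M)$ lies in a full cone, because the other cones lie in finitely many hyperplanes.

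*Definition 2.* If $M_{\alpha\alpha}$ is nonsingular, solving $w=q+Mz$ for $z_\alpha$ exchanges the roles of $w_\alpha$ and $z_\alpha$. The new matrix $M^\alpha$ is a *principal pivot transform* (PPT) of $M$, and $M^\varnothing=M$. A *reduction* of $M$ is a nonempty principal submatrix of a PPT, up to renumbering.

Pivoting changes $q$ by the invertible linear map that sends the generators of $C(\alpha)$ to the unit vectors. It preserves feasibility and the number of solutions. We use the standard identities [2]

$$(M^\alpha)^\beta=M^{\alpha\triangle\beta},\qquad \det (M^\alpha)_{\beta\beta}=\frac{\det M_{\alpha\triangle\beta,\alpha\triangle\beta}}{\det M_{\alpha\alpha}},\qquad (M^\alpha)_{\gamma\gamma}=(M_{\gamma\gamma})^\alpha\quad(\alpha\subseteq\gamma).\tag{3.1}$$

In particular, a reduction of a reduction is a reduction.

*Definition 3.* A square matrix $M$

- is in $\mathbf P$ (or $\mathbf P_0$) if its principal minors are positive (or nonnegative);
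- is *semimonotone* if no nonempty principal submatrix $B$ satisfies $Bx<0$ for some $x>0$;
- is *almost semimonotone* if it is not semimonotone but all its proper principal submatrices are;
- is *row sufficient* if $x\circ M^Tx\le0$ implies $x\circ M^Tx=0$;
- *passes the row test* if, in every PPT, each row with a nonpositive diagonal entry is nonpositive.

The row test is called property $(**)$ in [7]. By (3.1), both the row test and membership in $\mathbf P_0$ pass to reductions.

*Theorem 1* (known results).

1. LCP$(q,M)$ has exactly one solution for all $q$ if and only if $M\in\mathbf P$. This holds if and only if $x\circ M^Tx\le0$ implies $x=0$ [2].
2. Matrices in $\mathbf P_0$ are semimonotone [2].
3. Positive semi-definite matrices are row sufficient. Row sufficient matrices lie in $\mathbf P_0\cap\mathbf Q_0$, and their PPTs are row sufficient [2].
4. A matrix that passes the row test lies in $\mathbf Q_0$ [7].
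5. If $M\in\mathbf U$ and $q$ is on the boundary of $\operatorname{int}\mathcal S(M)$, there are infinitely many solutions [3].

*Lemma 1.* Every reduction of a matrix in $\mathbf U$ lies in $\mathbf U$ and is semimonotone.

*Proof:* Pivoting preserves $\mathbf U$, so consider a principal submatrix $A=M_{\gamma\gamma}$. Suppose $a\in\operatorname{int}\mathcal S(A)$ has two solutions. Each $a'$ near $a$ lies in one of finitely many full cones, so solutions for these $a'$ can be chosen uniformly bounded.

Extend these solutions, and the two at $a$, by zeros. They solve LCP$(q,M)$ whenever $q_\gamma=a'$ and the other entries of $q$ exceed a fixed bound. This gives an interior point of $\mathcal S(M)$ with two solutions, so $M\notin\mathbf U$.

Finally, if $Bx<0$ with $x>0$, then $0$ and $x$ both solve LCP$(-Bx,B)$. The positive vector $-Bx$ is interior to $\mathcal S(B)$, so $B\notin\mathbf U$. □

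### *3.2 Existence of solution.*

We first give two equivalent conditions that ensure existence. Section 3.3 shows that they answer the first question exactly.

*Theorem 2.* The following are equivalent.

(i) $M$ is semimonotone and passes the row test.

(ii) For each $\alpha$, either $\det M_{\alpha\alpha}>0$ or there is a vector $y\neq0$ with

$$y\ge0,\qquad \operatorname{supp}y\subseteq\alpha,\qquad M^Ty\le0,\qquad (M^Ty)_\alpha=0.\tag{3.2}$$

Either condition implies $M\in\mathbf P_0\cap\mathbf Q_0$.

*Proof:* Condition (3.2) says that the functional $y^T$ is nonnegative on $\mathcal F(M)$ and vanishes on $C(\alpha)$. This description is preserved by pivoting.

Assume (i). Then $M\in\mathbf Q_0$ by Theorem 1(4). Suppose $\alpha$ is minimal with $\det M_{\alpha\alpha}<0$, and put $B=M_{\alpha\alpha}$. The reduction $B^{-1}$ has a nonpositive diagonal by Cramer's rule, so the row test gives $B^{-1}\le0$. Then $x=-B^{-1}\mathbf 1>0$ and $Bx<0$, a contradiction. Hence $M\in\mathbf P_0$.

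Now let $M_{\alpha\alpha}$ be singular. Choose a maximal $\beta\subset\alpha$ with $M_{\beta\beta}$ nonsingular, and put $A=M^\beta$ and $\gamma=\alpha\setminus\beta$. By (3.1), $A_{ii}=0$ for $i\in\gamma$, so these rows of $A$ are nonpositive. As $A\in\mathbf P_0$ is semimonotone, $A_{\gamma\gamma}\mathbf 1<0$ is impossible. Thus some row $i$ of $A_{\gamma\gamma}$ vanishes. The functional $e_i^T$ is nonnegative on $\mathcal F(A)$ and vanishes on the cone $C(\gamma)$ of $A$. Pivoting back gives (3.2).

Assume (ii). Since (3.2) makes $M_{\alpha\alpha}$ singular, $M\in\mathbf P_0$. So $M$ is semimonotone, and each PPT $A=M^\beta$ has a nonnegative diagonal. If $A_{ii}=0$, then (3.2) holds for $\alpha=\beta\triangle\{i\}$. In the pivoted coordinates, the functional vanishes on every $e_j$ with $j\ne i$, so it is a positive multiple of $e_i^T$. It is nonnegative on the columns of $-A$, so row $i$ of $A$ is nonpositive. □

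### *3.3 Uniqueness of solution.*

*Definition 4.* A *cycle matrix* of order $p$ is one whose nonzero entries, after renumbering, occupy exactly the positions $(2,1),(3,2),\dots,(p,p-1),(1,p)$. For $p=1$ it is a nonzero scalar. An *obstruction* is a matrix of one of three types:

- **(O1)** a cycle matrix of order $p\ge1$ with no positive entry;
- **(O2)** a cycle matrix of order $p\ge2$ with exactly one positive entry;
- **(O3)** a singular $2\times2$ matrix with four positive entries.

**Theorem 3.** *A real square matrix belongs to $\mathbf U$ if and only if none of its reductions is an obstruction. Every obstruction is minimal, in that all its reductions of smaller order belong to $\mathbf U$.*

Three lemmas prepare the proof. The first assertion of Lemma 2 is known [11]. Cao [10] used a related minimal-order argument to obtain cycle matrices from negative minors.

*Lemma 2.* An almost semimonotone matrix $N$ is nonsingular, and $N^{-1}\le0$. If $N^{-1}$ is also almost semimonotone, then $N$ is of type (O1).

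*Proof:* The convex set $X=\{x:Nx<0\}$ contains a positive vector. It contains no nonnegative vector with a zero entry, since the support of such a vector would give a proper principal submatrix that is not semimonotone. By convexity, all vectors in $X$ are positive. As $X+\ker N=X$, the kernel is trivial. Also $-N^{-1}$ maps positive vectors to positive vectors, so $N^{-1}\le0$.

Under the second hypothesis, $N\le0$ as well. Draw an arc $j\to i$ whenever $N_{ij}\ne0$. No row vanishes, so there is a directed cycle, possibly a loop. The vertex set $\gamma$ of any directed cycle satisfies $N_{\gamma\gamma}\mathbf 1<0$, so it contains every index. Any additional arc would close a shorter cycle. □

Call a matrix $A$ of order $p\ge2$ *bordered* if its first row is $(0,\dots,0,c)$ with $c>0$. Its *core* $N$ is formed from rows $p,2,\dots,p-1$ and columns $1,2,\dots,p-1$, in these orders. Note that $\det A=\pm c\det N$.

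*Lemma 3.* If $A$ is bordered, its core $N$ is nonsingular, and $Nx<0$ for some $x>0$, then $A\notin\mathbf U$.

*Proof:* Put $z^0=(x,0)$ and $q^0=-Az^0$. Then $q^0_1=0$, and the other entries of $q^0$ are positive. Both $0$ and $z^0$ are solutions for $q^0$.

Let $q$ be close to $q^0$. If $q_1\ge0$, then $z=0$ is a solution. If $q_1<0$, then $z=-A^{-1}q$ is a solution, because $z_p=-q_1/c>0$ and its other entries are close to $x$. So $q^0\in\operatorname{int}\mathcal S(A)$. □

*Lemma 4.* No obstruction belongs to $\mathbf U$.

*Proof:* For (O1), we have $A\mathbf 1<0$, and Lemma 1 applies. For (O2), put the positive entry at $(1,p)$ and use Lemma 3 with $x=\mathbf 1$.

For (O3), write $A=uv^T$ with $u,v>0$. If $q\not\ge0$, choose $i$ maximizing $s=-q_i/u_i$. Then $z=(s/v_i)e_i$ is a solution. Hence $\mathcal S(A)=\mathbb R^2$. For $q=-u$, every $z\ge0$ with $v^Tz=1$ is a solution. □

*Proof of Theorem 3:* By Lemmas 1 and 4, a matrix in $\mathbf U$ has no obstruction among its reductions.

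Conversely, let $M\notin\mathbf U$. Choose a reduction $A\notin\mathbf U$ of least order $p$. Every PPT of $A$ is another such reduction, so we may pivot and renumber freely.

*Step 1: the case of a PPT that is not semimonotone.* We may take this PPT to be $A$. By minimality and Lemma 1, $A$ is almost semimonotone. By Lemma 2, the PPT $A^{-1}$ exists and satisfies $A^{-1}\mathbf 1<0$. It is therefore almost semimonotone for the same reason, and $A$ is of type (O1).

From now on, all PPTs of $A$ are semimonotone. Then $p\ge2$, because nonnegative scalars belong to $\mathbf U$.

*Step 2: a zero diagonal entry.* Take $q\in\operatorname{int}\mathcal S(A)$ with two solutions. It lies in a full cone, so after pivoting $q\ge0$. Let $z\ne0$ be a solution with support $\sigma$, and put $\delta=\{i\in\sigma:q_i=0\}$. We have $A_{\sigma\sigma}z_\sigma=-q_\sigma$.

Suppose $\delta$ is empty or $A_{\delta\delta}$ is nonsingular. Replacing $z_\delta$ by $z_\delta-\varepsilon A_{\delta\delta}^{-1}\mathbf 1$, for small $\varepsilon>0$, gives $x>0$ with $A_{\sigma\sigma}x<0$. This is impossible, so $A_{\delta\delta}$ is singular.

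Choose a minimal $\eta\subseteq\delta$ with $A_{\eta\eta}$ singular, take $i\in\eta$, and pivot on $\eta\setminus\{i\}$. This leaves $q$ unchanged, since $q_\eta=0$, and it makes the entry $(i,i)$ zero. Renumber so that $i=1$. Then $A_{11}=0$, and

$$D=\{q\in\operatorname{int}\mathcal S(A):\ q_1=0,\ q_2,\dots,q_p>0\}$$

is a nonempty, relatively open subset of the hyperplane $H=\{q:q_1=0\}$.

*Step 3: $A$ is bordered.* Only finitely many subspaces are spanned by columns of $[I,-A]$. Choose $q\in D$ outside all those that do not contain $H$.

For small $\varepsilon>0$, the point $q-\varepsilon e_1$ is interior to $\mathcal S(A)$. Hence one full cone $C(\beta)$ contains these points for a sequence $\varepsilon\to0$, and it contains $q$. Clearly $\beta\ne\varnothing$. The point $q$ is not interior to $C(\beta)$. Otherwise the positive vector $q+\varepsilon e_1$ would have a nonzero solution, contradicting semimonotonicity.

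Thus $q$ is a positive combination of at most $p-1$ generators of $C(\beta)$. By the choice of $q$, there are exactly $p-1$ of them, and they span $H$. The remaining generator must have a negative first entry. It is therefore $-Ae_j$ with $j\in\beta$ and $A_{1j}>0$, and so $j\ne1$. It follows that $A_{1k}=0$ for $k\in\beta\setminus\{j\}$. It also follows that $e_1$ is not a generator, that is, $1\in\beta$.

With $1$ placed first and $j$ last, $A_{\beta\beta}$ is bordered and nonsingular. The rows $\beta\setminus\{1\}$ of the representation of $q$ show that its core maps a positive vector to a negative one. By Lemma 3 and minimality, $\beta=\{1,\dots,p\}$. So $A$ is bordered, with $c=A_{1p}>0$, and its core $N$ is not semimonotone.

*Step 4: the core is a negative cycle.* Take an almost semimonotone principal submatrix $N'$ of $N$, with column set $\tau\subseteq\{1,\dots,p-1\}$. If $1\notin\tau$, then $N'$ is a principal submatrix of $A$, which is impossible. So $1\in\tau$, and $N'$ is the core of the principal submatrix of $A$ on $\tau\cup\{p\}$. That submatrix is outside $\mathbf U$ by Lemmas 2 and 3. Minimality gives $N'=N$. Hence $N$ is almost semimonotone and $N^{-1}\le0$.

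In the equation $w=Az$ we have $z_p=w_1/c$. When $w_1=0$, the other rows give

$$(z_1,z_2,\dots,z_{p-1})^T=N^{-1}(w_p,w_2,\dots,w_{p-1})^T.$$

So the PPT $A^{-1}$, with the indices $1$ and $p$ interchanged, is bordered with core $N^{-1}$. This core is not semimonotone, since $N^{-1}\mathbf 1<0$. The preceding paragraph now shows that $N^{-1}$ is almost semimonotone. By Lemma 2, $N$ is of type (O1). Renumbering $2,\dots,p-1$ along its cycle gives

$$Ae_i=-a_ie_{i+1},\qquad a_i>0\qquad(i=1,\dots,p-1).\tag{3.3}$$

*Step 5: the last column.* Let $2\le k\le p-1$, and let $B$ be the principal submatrix on $\{k,\dots,p\}$. By (3.3), its first row is $(0,\dots,0,A_{kp})$. If $A_{kp}>0$, Lemma 3 with $x=\mathbf 1$ gives $B\notin\mathbf U$, contradicting minimality. If $A_{kp}<0$, then $B(t,\dots,t,1)^T<0$ for large $t$, contradicting semimonotonicity. So $A_{kp}=0$.

Let $d=A_{pp}\ge0$. If $d=0$, then $A$ is of type (O2). If $d>0$, pivot on $\{p\}$, which substitutes $z_p=(w_p+a_{p-1}z_{p-1})/d$. For $p=2$ the result is

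$$\frac1d\begin{bmatrix}ca_1&c\\a_1&1\end{bmatrix},$$

of type (O3). For $p\ge3$, deleting index $p$ from the result leaves a matrix of type (O2), with the positive entry $ca_{p-1}/d$ at $(1,p-1)$. In every case, $M$ has an obstruction among its reductions.

*Step 6: minimality of the obstructions.* Proper principal submatrices of a cycle matrix are strictly triangular after renumbering. Hence its only PPTs are itself and its inverse, which is again a cycle matrix. Its smaller reductions are thus strictly triangular. They have no obstruction among their own reductions, so they lie in $\mathbf U$. A matrix of type (O3) is in $\mathbf P_0$, so its smaller reductions are nonnegative scalars. □

**Theorem 4.** *LCP$(q,M)$ has exactly one solution for every strictly feasible $q$ if and only if $M$ satisfies the equivalent conditions of Theorem 2.*

*Proof:* Under those conditions $M\in\mathbf Q_0$, and every reduction lies in $\mathbf P_0$ and passes the row test. Type (O1) has a negative determinant. Type (O2) fails the row test. Type (O3) also fails it, because pivoting on $\{2\}$ produces the first row $(0,A_{12}/A_{22})$. So $M\in\mathbf U$ by Theorem 3.

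Conversely, let $M\in\mathbf U\cap\mathbf Q_0$. Each PPT $A$ belongs to the same class, and by Lemma 1 it is semimonotone with a nonnegative diagonal. Suppose $A_{ii}=0<A_{ij}$. Then $q=\mathbf 1-e_i$ is strictly feasible, as $z=\varepsilon e_j$ shows. But $te_i$ is a solution for all small $t\ge0$. This contradiction proves the row test. □

### *3.4 Generalization.*

We now return to the contact setting. For uniqueness, the special shape of the coupling blocks in [1] can be dropped entirely.

*Corollary 1.* A block triangular matrix lies in $\mathbf U$ if and only if its diagonal blocks do.

*Proof:* Each PPT is block triangular, and its diagonal blocks are PPTs of the original ones. Obstructions are irreducible, so each lies within one diagonal block. Apply Theorem 3 and Lemma 1. □

*Definition 5.* A matrix $M$ has *contact form* if there are nonzero vectors $y_1,\dots,y_r\ge0$, where $r\ge0$, with pairwise disjoint supports $B_1,\dots,B_r$, such that

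$$M^Ty_k=0\ \text{ for all }k,\qquad \det M_{\alpha\alpha}>0\ \text{ whenever }\alpha\text{ contains no }B_k.\tag{3.4}$$

The gaps in each group then satisfy $y_k^Tw=y_k^Tq$. So $y_k^Tq$ plays the role of a clearance, and the interval of (2.1) becomes a simplex.

**Theorem 5.**

*(a) A matrix in contact form is row sufficient. Its LCP has exactly one solution if and only if $y_k^Tq>0$ for all $k$.*

*(b) A row sufficient matrix, in particular a positive semi-definite one, lies in $\mathbf U$ if and only if some PPT has contact form.*

*Proof:* We use the following *cancellation step*. If $y\ne0$ and $\operatorname{supp}y\subseteq\operatorname{supp}x$, then some $x+ty$ has smaller support than $x$, with no entry reversing its sign. To get it, take $t$ of least absolute value among the numbers $-x_i/y_i$, $i\in\operatorname{supp}y$.

(a) Let $x\circ M^Tx\le0$. Repeated cancellation with the $y_k$ gives a vector $x'$ whose support contains no $B_k$ and which satisfies $x'\circ M^Tx'\le0$. By (3.4) and Theorem 1(1), $x'=0$. Thus $x$ is a combination of the $y_k$, and $M^Tx=0$.

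This proves row sufficiency and shows that the $y_k$ span $\ker M^T$. It also shows that every $y\ge0$ with $M^Ty\le0$ is a nonnegative combination of the $y_k$. By Farkas' lemma,

$$\mathcal F(M)=\{q:\ y_k^Tq\ge0\text{ for all }k\}.$$

Condition (ii) of Theorem 2 follows from (3.4). So there is one solution in the interior of this cone by Theorem 4, there are infinitely many on its boundary by Theorem 1(5), and there is none outside.

(b) Sufficiency follows from (a). For necessity, let $M\in\mathbf U$ be row sufficient. By Theorems 1(3) and 4, every PPT is row sufficient and satisfies both conditions of Theorem 2.

Call one of the $2n$ variables *bounded* if some functional that is nonnegative on $\mathcal F(M)$ is positive on its column in $[I,-M]$. Pivoting only relabels the bounded variables. The functionals in question are the $y\ge0$ with $M^Ty\le0$, and row sufficiency gives $y\circ M^Ty=0$ for them. Since they are closed under addition, $w_j$ and $z_j$ are never both bounded.

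Choose a PPT $A$ with the fewest bounded $z$-variables, and suppose $z_j$ is bounded. If $A_{jj}>0$, pivoting on $\{j\}$ lowers the count. If $A_{jj}=0$, row $j$ is nonpositive, and the functional $e_j^T$ shows that $w_j$ is bounded too. Both cases are impossible. Hence

$$y\ge0,\quad A^Ty\le0\quad\Longrightarrow\quad A^Ty=0.\tag{3.5}$$

Let $B$ be a minimal index set with $A_{BB}$ singular. By (3.2) and (3.5), $\ker A^T$ contains a nonzero $y_B\ge0$ supported in $B$. By minimality, its support equals $B$. Principal minors on sets containing no such $B$ are positive. It remains to show that the sets $B$ are disjoint.

Suppose $B\ne B'$ share an index $i$. Scale $y_B$ and $y_{B'}$ to agree at $i$. Their difference is a nonzero vector of $\ker A^T$ with its positive entries in $B\setminus\{i\}$ and its negative entries in $B'\setminus\{i\}$. Among all nonzero kernel vectors with this property, take $x$ of smallest support.

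The principal submatrix on $\operatorname{supp}x$ is singular, so this support contains a minimal set $B''$. Cancellation with $y_{B''}$ must produce zero, so $x$ is a multiple of $y_{B''}$. Then $B''\subseteq B\setminus\{i\}$ or $B''\subseteq B'\setminus\{i\}$, contradicting minimality. □

*Remark 2.* Let $K\in\mathbf P$ have order $m$. Then the matrix (2.1) has contact form with $y_k=e_k+e_{m+k}$. Indeed, a principal submatrix containing no pair $\{k,m+k\}$ equals $EK_{\gamma\gamma}E$ after renumbering, where $E$ is diagonal with entries $\pm1$. So Theorem 8 of [1] is a case of Theorem 5(a) in which every group has two elements.

*Remark 3.* Theorem 4 also covers irreducible matrices that no pivoting brings to contact form. Consider

$$M=\begin{bmatrix}0&0&-1\\1&1&0\\0&-1&1\end{bmatrix}.$$

Its principal minors vanish on $\{1\}$, $\{1,2\}$ and $\{1,3\}$, and equal $1$ otherwise. Condition (3.2) holds with $y=e_1$, $e_1$ and $e_1+e_3$, respectively. So there is exactly one solution for every strictly feasible $q$, which here means $q_1>0$ and $q_1+q_3>0$. The vector $x=(2,0,1)^T$ shows that $M$ is not row sufficient.

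For symmetric matrices, neither pivoting nor definiteness needs to be assumed.

**Theorem 6.** *A symmetric matrix lies in $\mathbf U$ if and only if, after renumbering, it equals*

$$G\oplus\begin{bmatrix}0&a_1\\a_1&0\end{bmatrix}\oplus\dots\oplus\begin{bmatrix}0&a_s\\a_s&0\end{bmatrix},\qquad s\ge0,\quad a_i>0,$$

*where $G$ is empty, or is positive semi-definite with a kernel spanned by nonnegative vectors of pairwise disjoint supports. It lies in $\mathbf U\cap\mathbf Q_0$ exactly when, in addition, $s=0$.*

*Proof:* For such a $G$, the submatrix $G_{\alpha\alpha}$ is singular exactly when a nonzero kernel vector is supported in $\alpha$. Hence $G$ has contact form. The $2\times2$ blocks have no obstruction among their reductions, but they fail the row test. Corollary 1 and Theorems 3–5 give sufficiency and the last assertion.

For necessity, let $M\in\mathbf U$ be symmetric. If $M$ is positive semi-definite, then $y\ge0$ and $My\le0$ force $y^TMy=0$, and so $My=0$. Thus (3.5) holds for $M$ itself. By the proof of Theorem 5, $M$ has contact form and the $y_k$ span its kernel.

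For the remaining case we prove a claim: *in a symmetric matrix of $\mathbf U$, if $M_{11}=0$ and $a=M_{12}\ne0$, then $a>0$, $M_{22}=0$, and $\{1,2\}$ indexes a direct summand.*

If $M_{22}>0$, pivoting on $\{2\}$ gives the negative diagonal entry $-a^2/M_{22}$. So $M_{22}=0$, and $a>0$ because (O1) is excluded. Suppose $(b,c)=(M_{1k},M_{2k})\ne(0,0)$ for some $k\ge3$. The same argument gives $M_{kk}=0$ and $b,c\ge0$, and we may assume $c>0$. After pivoting on $\{1,2\}$, the submatrix on $\{1,k\}$ is

$$\begin{bmatrix}0&-c/a\\c/a&-2bc/a\end{bmatrix}.$$

It has a negative diagonal entry if $b>0$, and it is of type (O2) if $b=0$. This proves the claim.

Now suppose $M$ is not positive semi-definite. Take a minimal principal submatrix $B$ with $\det B<0$. The symmetric reduction $B^{-1}$ has a nonpositive diagonal, which must vanish by Lemma 1. Since $B^{-1}$ is nonsingular, the claim gives it a $2\times2$ summand of the stated kind. Hence $B$ has one too. Applied to $M$, the claim splits this block off. Induction on $n$ finishes the proof. □

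**Theorem 7.** *For symmetric matrices, membership in $\mathbf U$ and in $\mathbf U\cap\mathbf Q_0$ can be decided in $O(n^3)$ arithmetic operations. For general rational matrices, both problems are coNP-complete, even when restricted to positive semi-definite matrices.*

This complements Coxson's hardness theorem for $\mathbf P$ [12]. The encoding of a subset sum by a singular principal submatrix goes back to [13].

*Proof:* In the symmetric case, remove the $2\times2$ summands of Theorem 6 and test the rest for semi-definiteness by elimination. Its kernel has the required form exactly when the reduced echelon basis of the kernel is nonnegative with disjoint supports.

In general, two index sets specify an obstruction and so certify $M\notin\mathbf U$. An obstruction or a failed row test certifies $M\notin\mathbf U\cap\mathbf Q_0$. Both problems are therefore in coNP.

For hardness, take a SUBSET SUM instance with positive integers $a_1,\dots,a_m,b$, where we may assume $\sum_i a_i\ne b$. The matrix $A=bI-a\mathbf 1^T$ is nonsingular, and

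$$\det A_{\alpha\alpha}=b^{|\alpha|-1}\Big(b-\sum_{i\in\alpha}a_i\Big).$$

With $T=(A+A^T)/2$ and $R=(A-A^T)/2$, put

$$M=\begin{bmatrix}I+R&T-I\\-T-I&I-R\end{bmatrix}.$$

For $z=(x,x')$ we have $z^TMz=\|x-x'\|^2$, so $M$ is positive semi-definite. For $z=(x,x)$ we have $Mz=-M^Tz=(Ax,-Ax)$.

If $y\ge0$ and $M^Ty\le0$, it follows that $y=(x,x)$ and $Ax=0$, so $y=0$. Thus $\mathcal S(M)=\mathcal F(M)=\mathbb R^{2m}$. By Theorem 1, $M$ lies in either class exactly when it has no singular principal submatrix. This means that $z\circ Mz=0$ has no nonzero solution. The solutions of that equation are the vectors $z=(x,x)$ with $x\circ Ax=0$. A nonzero one exists exactly when some subset of the $a_i$ sums to $b$. □

## 4. CONCLUSIONS

Uniqueness in the interior of the solvable set can fail in only three minimal ways, listed in Theorem 3. This list leads to an exact description of the matrices for which every strictly feasible LCP has one solution. The beam contact theorem of [1] is a special case.

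For contact modeling, Theorems 5 and 6 also give a converse. With a symmetric positive semi-definite contact matrix, the forces are unique for all strictly feasible data precisely when its kernel is spanned by nonnegative force patterns on disjoint groups of contacts. This can be checked by Gaussian elimination.

## REFERENCES

[1] J. Xu, N. Demirer, V. Pho, H. Zhang, K. Tian, K. Bhaidasna, R. Darbe, D. Chen, Existence and uniqueness of solution for linear complementarity problem in contact mechanics, arXiv preprint, August 2025.

[2] R. W. Cottle, J.-S. Pang, R. E. Stone, *The Linear Complementarity Problem*, SIAM, 2009.

[3] R. W. Cottle, R. E. Stone, On the uniqueness of solutions to linear complementarity problems, *Math. Programming* 27 (1983), 191–213.

[4] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[5] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992), 691–714.

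[6] M. Aganagić, R. W. Cottle, A constructive characterization of $Q_0$-matrices with nonnegative principal minors, *Math. Programming* 37 (1987), 223–231.

[7] G. S. R. Murthy, T. Parthasarathy, B. Sriparna, Constructive characterization of Lipschitzian $Q_0$-matrices, *Linear Algebra Appl.* 252 (1997), 323–337.

[8] G. S. R. Murthy, S. K. Neogy, F. Thuijsman, A note on $P_1$- and Lipschitzian matrices, *SIAM J. Matrix Anal. Appl.* 21 (1999), 636–641.

[9] S. M. Miri, S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.

[10] S. Cao, On Stone's conjecture for fully semimonotone $Q_0$-matrices: signed Hamiltonian cycles, support restrictions, and the bound $m(A)\le n-3$, arXiv:2611.38511.

[11] M. J. Tsatsomeros, M. Wendler, Semimonotone matrices, *Linear Algebra Appl.* 578 (2019), 207–224.

[12] G. E. Coxson, The P-matrix problem is co-NP-complete, *Math. Programming* 64 (1994), 173–178.

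[13] R. Chandrasekaran, S. N. Kabadi, K. G. Murty, Some NP-complete problems in linear programming, *Oper. Res. Lett.* 1 (1982), 101–104.
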